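\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{Single-Movie Denoising under Unknown Steady Denaturation:\\ Minimax Rates and a Two-Thirds Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an arbitrary image in $[0,1]^d$ from one noisy movie, in which the image is followed by $N\le d$ frames altered by an unknown denaturation. The noise is independent across pixels and frames and has a known level $\sigma\ge1/d$; here we state the results for Gaussian noise. Suppose that one unknown rearrangement of the pixels carries each frame to the next, up to a residual of average size $\delta$. We construct an estimator with per-pixel risk $O(\sigma^2\log d\,[N^{-1}+(\delta/\sigma)^{2/3}])$, however far the pixels move. For $N\le\sqrt d$, this is minimax within a factor $(\log d)^{1/3}$ whenever it improves on the trivial bounds. For every denaturation $x_t=A^tx_0$ with $A$ substochastic, the same estimator has risk $O((\log d)^{5/3}R^{2/3})$, where $R$ is the risk of least squares with $A$ known. The exponent $2/3$ cannot be improved. This estimator is not computationally efficient. A polynomial-time variant replaces the exponents $1$ and $2/3$ in the first bound by $1/2$ and $2/5$, and both are optimal under the $k$-part bipartite planted clique conjecture.
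\end{abstract}

\section{Introduction}

Cryo-electron microscopy, dynamic MRI and fluorescence microscopy record a specimen as a sequence of noisy frames. If the specimen stayed the same, one could average the frames or train Noise2Noise~\cite{n2n} on any two of them. In practice it moves, blurs and bleaches. Existing methods respond, for example, by estimating the deformation together with the image~\cite{d2s} or by searching the movie for similar patches~\cite{bcm}.

Waida et al.~\cite{waida} posed the problem in general form. A fixed image $x_0$ must be estimated from noisy versions of $x_t=\phi_t(x_0)$, where the \emph{denaturation} $\phi_t$ is unknown. They bound the error of a time-conditioned Noise2Noise estimator. Their bound grows with the distance between $x_0$ and the average denatured image, and it does not vanish as frames are added. They ask for methods that are less sensitive to the denaturation, and whether the curse of dimensionality can be avoided.

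Behind these requests is a question about the data. \emph{How much of the information in the denatured frames can be used by someone who does not know the denaturation?} We answer it for denaturations that act in nearly the same way from each frame to the next. We use one movie and assume no smoothness of the image or of the motion. For $d$ pixels with intensities in $[0,1]$, $N\le d$ denatured frames, and independent Gaussian noise of known level $\sigma\ge1/d$, our contributions are the following.

\begin{itemize}
\item We measure denaturation by the residual $\delta$ that remains after the best \emph{steady} rearrangement of pixels, meaning one permutation used at every step. One estimator, which knows neither the permutation nor $\delta$, has per-pixel risk $O(\sigma^2\log d\,[N^{-1}+(\delta/\sigma)^{2/3}])$ (Theorem~\ref{thm:upper}). This bound extends to a class of unknown signal-dependent noise laws. For $N\le\sqrt d$ we determine the minimax risk within a factor $(\log d)^{1/3}$, and within a constant when $\delta=0$ (Theorem~\ref{thm:lower}).

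\item Let $\phi_t=A^t$ for any substochastic matrix $A$. This covers arbitrary time-homogeneous linear combinations of transport, blur and bleaching. Up to logarithms, the risk without knowledge of $A$ is at most the $2/3$ power of the risk of least squares with $A$ known, and no larger power holds for all $A$ (Theorem~\ref{thm:linear}).

\item A polynomial-time estimator has risk $O(\sigma^2\log d\,[N^{-1/2}+(\delta/\sigma)^{2/5}])$ (Theorem~\ref{thm:poly}). Under a planted clique conjecture of Brennan and Bresler~\cite{bb}, neither exponent can be improved in polynomial time (Theorem~\ref{thm:hard}).
\end{itemize}

\section{Preliminaries}

\subsection{Problem Setting}

Pixels are indexed by $u\in[d]=\{1,\dots,d\}$. A \emph{movie} is a deterministic sequence $x_0,\dots,x_N\in[0,1]^d$, and the \emph{trace} of pixel $u$ is $(x_t(u))_{t=0}^N$. We observe one noisy copy $y_t$ of each frame. The risk of an estimator is
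\[
\R(\widehat x_0)=\frac1d\,\E\|\widehat x_0-x_0\|^2 ,
\]
where $\|\cdot\|$ is the Euclidean norm. Throughout the paper,
\[
d\ge2,\qquad 1\le N\le d,\qquad \sigma\ge1/d,
\]
and $C,c$ denote positive absolute constants that may change from line to line.

\begin{assumption}[Assumptions on noise]\label{as:noise}
There are laws $(P_\theta)_{\theta\in[0,1]}$ on $\mathbb R$ and a number $\kappa\ge1$ with the following properties.
\begin{enumerate}
\item[\textup{(A)}] The variables $y_t(u)$ are independent, and $y_t(u)\sim P_{x_t(u)}$.
\item[\textup{(B)}] If $y\sim P_\theta$ and $|\alpha|\le\sigma^{-2}$, then $\E e^{\alpha(y-\theta)}\le e^{\sigma^2\alpha^2/2}$. In particular, $\E y=\theta$.
\item[\textup{(C)}] $\int(\sqrt{dP_\theta}-\sqrt{dP_{\theta'}})^2\le\kappa^2(\theta-\theta')^2/\sigma^2$ for all $\theta,\theta'$.
\end{enumerate}
\end{assumption}

The estimators know $\sigma$, but not $P_\theta$ or $\kappa$. By \emph{Gaussian noise} we mean (A) with $P_\theta=\mathcal N(\theta,\sigma^2)$, in which case (B) and (C) hold with $\kappa=1$. The Poisson--Gaussian model $g\,\mathrm{Poisson}(\theta/g)+\mathcal N(0,\sigma_0^2)$ used in~\cite{waida} is also covered when $\sigma_0>0$. It satisfies (B) with $\sigma^2=2g+\sigma_0^2$, and it satisfies (C) because its Fisher information is at most $g^{-2}(e^{g^2/\sigma_0^2}-1)$.

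For $1\le L\le N$, define the \emph{residual} of the movie by
\begin{equation}\label{eq:delta}
\delta_L=\min_T\ \frac1d\sum_{u=1}^d\ \max_{0\le t<L}\big|x_{t+1}(u)-x_t(Tu)\big| ,
\end{equation}
where $T$ ranges over all permutations of $[d]$. If $x_t=x_0\circ T^t$, then $\delta_N=0$, even when $T$ scrambles the image completely. Suppose that each step also changes the intensities by at most $\epsilon_1$, in any nonlinear and time-dependent way, and overwrites a fixed set of $\epsilon_2d$ pixels with new content. Then $\delta_N\le\epsilon_1+\epsilon_2$. Displacements by fractions of a pixel are not free: their effect on the intensities is part of the residual.

\subsection{Background from Technical Viewpoints}

The bound of~\cite[Theorem 1]{waida} contains the gap $G_\phi=\|\E_\tau\phi_\tau(x_0)-x_0\|^2$, where $\tau$ is a random observation time. It also contains an approximation term that is at least the expected total noise variance of a frame. For a checkerboard drifting cyclically by one pixel per frame, with $\tau$ uniform over the denatured frames, $G_\phi$ is of order $d$ while $\delta_N=0$.

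Two standard approaches do not give our results. The first is to estimate the denaturation and undo it. However, $T$ need not be identifiable, and a matrix $A$ has $d^2$ entries against $d(N+1)$ observations. The second is to fit the whole movie by least squares and apply an entropy bound. This controls the sum of the errors over all frames, and that sum could be concentrated in frame $0$.

We use a different property of steady motion. When $\delta_N=0$, the trace of $u$ reappears as the trace of $T^{-j}u$ delayed by $j$ frames. Averaging over pixels therefore plays the role that stationarity plays for time series, and it transfers a guarantee averaged over time to the first frame. The main difficulty is to make this transfer survive residuals that are small only on average over the pixels.

\section{A Registration-Free Denoiser}

\subsection{Definition}\label{sec:def}

Put $\eta=1/(4\sigma^2)$ and $\mathbb G=\{0,d^{-2},2d^{-2},\dots,1\}$. Given a prior $\nu$ on arrays with entries in $[0,1]$ and data $z$ of the same shape, the \emph{tempered posterior} is
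\[
\nu^z(d\xi)\propto e^{-\eta\|z-\xi\|^2}\nu(d\xi).
\]
The estimator has three steps, which use disjoint sets of frames.

\paragraph{Step 1: a string from the odd frames.}
Let $N'=\lceil N/2\rceil$, and consider the array whose entry $(t,u)$ is $y_{2t+1}(u)$, for $0\le t<N'$ and $u\in[d]$. A \emph{window} of length $m$ consists of the entries $(j,u),\dots,(j+m-1,u)$ for some $j,u$. We form a string $s$ with letters in $[0,1]$ in one of two ways.

\emph{Posterior version.} A \emph{patch} is specified by integers $1\le q\le m$ with $q+m-1\le N'$, distinct pixels $v_0,\dots,v_{q-1}$, and values $g_0,\dots,g_{q-1}\in\mathbb G$. It writes $g_{i\bmod q}$ into entry $(j+i,v_j)$ for all $0\le j<q$ and $0\le i<m$. Give it weight $d^{-7q}$. The total weight of all patches is at most
\[
d\sum_{q\ge1}\big(d(d^2+1)d^{-7}\big)^q<1 .
\]
We may therefore draw a finite sequence of patches with probability proportional to the product of their weights. Write these patches in order onto the zero array, with later patches overwriting earlier ones. This defines a prior on arrays. Draw one array $\widehat\xi$ from its tempered posterior given the odd frames. The string $s$ is the concatenation of the $d$ traces of $\widehat\xi$ and the elements of $\mathbb G$.

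\emph{Nearest-neighbor version.} For each window whose length $m$ is a power of two, average its observed values with those of the $\lceil\sqrt m\rceil-1$ other windows of length $m$ closest to it in Euclidean distance. Clip the result to $[0,1]^m$. The string $s$ is the concatenation of these averages and the elements of $\mathbb G$.

In both versions the length $Q$ of $s$ is at most $d^5$. We index the letters $s_p$ cyclically by $p\in\mathbb Z_Q$.

\paragraph{Step 2: a backward filter on the even frames.}
For a finite real sequence $z$, define a probability vector $w(z)$ on $\mathbb Z_Q$ as follows. It is uniform when $z$ is empty. When a value $z_0$ is placed in front of $z$,
\begin{equation}\label{eq:filter}
w_{p-1}(z_0,z)=\Big(1-\frac1d\Big)
\frac{w_p(z)e^{-\eta(z_0-s_p)^2}}{\sum_{p'}w_{p'}(z)e^{-\eta(z_0-s_{p'})^2}}+\frac1{dQ}.
\end{equation}
Thus $w(z)$ locates $z$ in the string and predicts the letter that precedes it. For integers $0\le k\le N/2$, let $z^k(v)=(y_2(v),y_4(v),\dots,y_{2k}(v))$. Let $\nu_{k,v}$ be the law of $s_p$ when $p$ is drawn from $w(z^k(v))$.

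\paragraph{Step 3: the first frame.}
Let $\nu$ be the uniform mixture over $k$ of the product measures $\bigotimes_v\nu_{k,v}$. The estimate is the mean of $\nu^{y_0}$.

\medskip
We write $\widehat x_0$ for the posterior version and $\widetilde x_0$ for the nearest-neighbor version. The latter takes polynomial time. As is usual for Gaussian models, time counts operations on real numbers, including elementary functions and Gaussian or uniform draws.

\subsection{Relations to the Previous Work}

Buades, Coll and Morel~\cite{bcm} argued that denoising a sequence does not require motion estimation, and our nearest-neighbor string is a temporal form of their nonlocal averaging. Lalley~\cite{lalley} used window matching to denoise orbits of deterministic systems. Separating odd and even frames is common in cryo-EM~\cite{topaz}. Statistical limits are known for aligning translated images~\cite{align} and for denoising linear models with permuted rows~\cite{pwc}. We know of no earlier rates for the first frame of a movie under an arbitrary steady rearrangement or an arbitrary substochastic matrix.

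Several ingredients of our analysis have known sources. Averaging a predictor over context lengths is used for stationary processes in~\cite{sharan,hjw}. Recursion~\eqref{eq:filter} is a fixed-share update~\cite{hw}, Lemma~\ref{lem:post} is the standard inequality for tempered posteriors~\cite{zhang}, and overwriting patches is the dead leaves construction~\cite{leaves}. The exponent $2/3$ is familiar from estimating and forecasting sequences of bounded variation~\cite{baby}. In our problem the order of that sequence is unknown, because it follows the cycles of $T$.

The closest computational result is that of Even, Giraud and Verzelen~\cite{egv}. They study the matching of several permuted noisy copies of a set of vectors in $\mathbb R^m$. When there are many vectors, they find a low-degree barrier at squared separation about $\sqrt m$. Our hard movies encode such a matching problem. We prove hardness by a reduction that uses the Gaussianization and cloning devices of~\cite{mawu,bbh}.

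\section{Theoretical Analysis}

All proofs are given in Appendix~\ref{app}.

\subsection{On General Denaturation}

\begin{thm}\label{thm:upper}
Under Assumption~\ref{as:noise}, for every movie,
\[
\R(\widehat x_0)\le C\sigma^2\log d\ \min_{1\le L\le N}
\left\{\frac1L+\Big(\frac{\kappa\delta_L}{\sigma}\Big)^{2/3}\right\}.
\]
\end{thm}

The estimator is not told $L$. If the specimen is destroyed after frame $L$, the guarantee from the first $L$ frames remains valid. The number of pixels enters only through $\log d$, and the next theorem shows that some such factor is necessary.

\begin{thm}\label{thm:lower}
Suppose that the noise is Gaussian, $d\ge16$, $N\le\sqrt d$ and $\delta\ge0$. For every estimator there is a movie with $\delta_N\le\delta$ on which its risk is at least
\[
c\min\left\{1,\ \sigma^2,\ \frac{\sigma^2\log d}{N}+\sigma^2\Big(\frac{\delta\log d}{\sigma}\Big)^{2/3}\right\}.
\]
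\end{thm}

A constant estimator has risk at most $1$, and $y_0$ has risk $\sigma^2$. In the setting of Theorem~\ref{thm:lower}, the minimax risk is therefore determined within a factor $C(\log d)^{1/3}$. For $\delta=0$ it has exact order $\min\{1,\sigma^2,\sigma^2\log d/N\}$, while averaging with $T$ known has risk $\sigma^2/(N+1)$.

\subsection{On Linear Denaturation}

Let $x_t=A^tx_0$, where $A$ is \emph{substochastic}: its entries are nonnegative and its row sums are at most one. These are exactly the linear maps that send $[0,1]^d$ into itself. Under Gaussian noise, least squares with $A$ known has risk
\[
R_{\rm or}(A)=\frac{\sigma^2}{d}\tr\Gamma^{-1},
\qquad \Gamma=\sum_{t=0}^N(A^t)^\top A^t .
\]
For bounded $\sigma$, this is also the order of the minimax risk with $A$ known. Indeed, apply the van Trees inequality~\cite{gill} with independent pixels of density $2\sin^2(\pi\theta)$ on $[0,1]$. Since $\Gamma\succeq I$, it bounds that minimax risk from below by
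\[
\frac1d\tr(\sigma^{-2}\Gamma+4\pi^2I)^{-1}\ge\frac{R_{\rm or}(A)}{1+4\pi^2\sigma^2}.
\]

The following proposition explains the choice of~\eqref{eq:delta}. If the later frames greatly reduce the risk of the oracle, then $A$ is close to a permutation.

\begin{prop}\label{prop:structure}
For every substochastic $A$ there is a permutation $T$ such that, for all $x_0\in[0,1]^d$,
\[
\delta_N\le\frac1d\sum_u(1-A_{u,Tu})\le C\log d\ \frac{\tr\Gamma^{-1}}{d}.
\]
\end{prop}

\begin{thm}[Two-thirds law]\label{thm:linear}
Suppose that the noise is Gaussian and $x_t=A^tx_0$.
\begin{enumerate}
\item[\textup{(i)}] For every substochastic $A$ and every $x_0\in[0,1]^d$,
\[
\R(\widehat x_0)\le C(\log d)^{5/3}\,R_{\rm or}(A)^{2/3}.
\]
\item[\textup{(ii)}] Let $8\sigma^2/N\le R\le\min\{1,\sigma^3\}$. Every estimator that is not given $A$ has risk at least $cR^{2/3}$ for some $x_0\in[0,1]^d$ and some symmetric stochastic $A$ with $R_{\rm or}(A)\le R$.
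\end{enumerate}
\end{thm}

Part (i) assumes no sparsity, locality, invertibility or spectral gap. Taking $\sigma=1$, $N=d$ and $R=8/d$ in part (ii) shows that no larger exponent holds, even with additional powers of $\log d$.

\begin{rmk}
Neither steadiness nor the restriction on $A$ can simply be dropped. Let $d$ be a power of two and $N<d/2$. Take distinct nonconstant rows $h_1,\dots,h_N$ of the Sylvester--Hadamard matrix of order $d/2$, with each entry repeated on a pair of pixels. Let $h_0$ be any sign vector with opposite signs on each pair, and put $x_t=\frac12\mathbf 1+\frac12\min\{1,\sigma\}h_t$. All frames are rearrangements of $x_0$. Also $x_t=A^tx_0$ for an orthogonal $A$, so $R_{\rm or}(A)=\sigma^2/(N+1)$. Yet the later frames do not depend on $h_0$, and under Gaussian noise the worst-case risk is at least $c\min\{1,\sigma^2\}$ by Lemma~\ref{lem:swap}.
\end{rmk}

\subsection{On Polynomial-Time Estimators}

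\begin{thm}\label{thm:poly}
Under Gaussian noise, for every movie,
\[
\R(\widetilde x_0)\le C\sigma^2\log d\ \min_{1\le L\le N}
\left\{\frac1{\sqrt L}+\Big(\frac{\delta_L}{\sigma}\Big)^{2/5}\right\}.
\]
\end{thm}

The matching lower bound is conditional on the following special case of the $k$-part bipartite planted clique conjecture~\cite[Conjecture 2.3]{bb}. On each side of the graph, the planted set is polynomially smaller than the square root of the number of vertices.

\begin{assumption}[Hardness assumption]\label{as:pc}
Fix any $\zeta\in(0,1/2)$, let $m\to\infty$ through powers of two, and put $k=\lceil m^{1/2-\zeta}\rceil$. Consider a binary matrix with $m$ columns and $m$ layers of $m^2$ rows each. Under $H_0$ its entries are independent fair bits. Under $H_1$, one row of each layer and a set of $k$ columns are chosen uniformly and independently, and the corresponding entries are then set to one. No randomized polynomial-time test has both error probabilities tending to zero.
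\end{assumption}

\begin{thm}\label{thm:hard}
Suppose that Assumption~\ref{as:pc} holds and that the noise is Gaussian with $\sigma=1$. Fix $\epsilon,B>0$. No randomized polynomial-time estimator has either of the following guarantees for all $N\le d$:
\begin{enumerate}
\item[\textup{(a)}] risk at most $B(\log d)^BN^{-1/2-\epsilon}$ on every movie with $\delta_N=0$;
\item[\textup{(b)}] risk at most $B(\log d)^B(N^{-1/2}+\delta_N^{2/5+\epsilon})$ on every movie.
\end{enumerate}
\end{thm}

\section{Conclusion}

Denatured frames can be far from the target image and still be almost as useful as repeated exposures. An unknown steady rearrangement costs only a logarithmic factor in the risk. An unknown substochastic denaturation costs, in the worst case and up to logarithms, a power of $2/3$. The following questions remain open.
\begin{itemize}
\item The residual terms in Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor $(\log d)^{1/3}$.
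\item For linear denaturation and $\sigma=1$, Proposition~\ref{prop:structure} and Theorem~\ref{thm:poly} give the power $2/5$ of the oracle risk in polynomial time. Theorem~\ref{thm:hard}(a) conditionally excludes powers above $1/2$. We do not know the best power.
\item Our images and motions are worst-case. Spatial smoothness may reduce the cost of subpixel displacements and may remove the computational gap. We have not tested the estimators on data.
\end{itemize}

\appendix
\section{Proofs}\label{app}

\subsection{Proofs of Theorem~\ref{thm:upper} and Theorem~\ref{thm:poly}}

We prove the two theorems together. Put $\beta=0$ for the posterior version and $\beta=1/2$ for the nearest-neighbor version. In the latter case the noise is Gaussian.

Fix $L$, write $\delta=\delta_L$ and $\lambda=\log d$, and let $T$ attain the minimum in~\eqref{eq:delta}. Define
\[
r(u)=\max_{0\le t<L}|x_{t+1}(u)-x_t(Tu)|,\qquad S=T^2 .
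\]
The average of $r$ over the pixels is $\delta$.

\begin{lem}\label{lem:post}
Let $z=(z_e)$ be a finite array of independent variables with $z_e\sim P_{\theta_e}$. Let $\nu$ be a fixed prior on arrays with entries in $[0,1]$, and put
\[
Z=\int e^{-\eta(\|z-\xi\|^2-\|z-\theta\|^2)}\nu(d\xi).
\]
Then, for every atom $\xi^*$ of $\nu$,
\[
\frac\eta2\,\E\int\|\xi-\theta\|^2\nu^z(d\xi)\le-\E\log Z
\le\eta\|\xi^*-\theta\|^2+\log\frac1{\nu\{\xi^*\}} .
\]
\end{lem}

\begin{proof}
Let $\Delta(\xi)=\|z-\xi\|^2-\|z-\theta\|^2=\|\xi-\theta\|^2-2\langle z-\theta,\xi-\theta\rangle$. Since $2\eta|\xi_e-\theta_e|\le\sigma^{-2}$, condition (B) gives
\[
\E e^{-\eta\Delta(\xi)}\le e^{(-\eta+2\eta^2\sigma^2)\|\xi-\theta\|^2}=e^{-\eta\|\xi-\theta\|^2/2}.
\]
Hence $V=\int e^{-\eta\Delta(\xi)+\eta\|\xi-\theta\|^2/2}\nu(d\xi)$ satisfies $\E V\le1$, and so $\E\log V\le0$. Jensen's inequality under $\nu^z$ gives
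\[
\frac\eta2\int\|\xi-\theta\|^2\nu^z(d\xi)\le\log V-\log Z,
\]
which proves the first inequality. The second follows from $Z\ge\nu\{\xi^*\}e^{-\eta\Delta(\xi^*)}$.
\end{proof}

An \emph{arc} $I=(u,m)$ is the sequence of pixels $u,Su,\dots,S^{m-1}u$. It may contain repetitions, and we write $|I|=m$. Define
\[
x_I=(x_0(S^iu))_{0\le i<m},\qquad
r(I)=\sum_{|j|<2m}r(T^ju),\qquad
e(I)=\min_{p\in\mathbb Z_Q}\sum_{i=0}^{m-1}\big(x_0(S^iu)-s_{p+i}\big)^2 .
\]
Thus $e(I)$ measures how well the string reproduces the first frame along $I$. Since $s$ contains $\mathbb G$, we have $e(I)\le d^{-4}\le\sigma^2$ when $|I|=1$. The next lemma treats longer arcs. Its bound involves only the residuals near the arc, whatever happens elsewhere in the movie.

\begin{lem}\label{lem:string}
If $m\le L/4$ is a power of two and $|I|=m$, then
\[
\E e(I)\le C\big(\sigma^2\lambda m^\beta+m\,r(I)^2\big).
\]
\end{lem}

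The proof is given in Appendix~\ref{app:string}.

Let $M$ be the largest power of two not exceeding $\max\{1,L/4\}$, so that $M\ge L/8$. Call an arc $I$ of length $m\ge2$ \emph{bad} if $m\,r(I)^2>\sigma^2\lambda m^\beta$. Starting from $(u,M)$, split bad arcs into halves until none remains. This gives a deterministic partition $\mathcal P(u)$ of $(u,M)$. By Lemma~\ref{lem:string},
\begin{equation}\label{eq:goodarc}
\E e(I)\le C\sigma^2\lambda|I|^\beta\qquad\text{for all }I\in\mathcal P(u).
\end{equation}

\begin{lem}\label{lem:partition}
We have
\[
\frac1{dM}\sum_u\sum_{I\in\mathcal P(u)}|I|^\beta
\le M^{\beta-1}+C\Big(\frac{\delta^2}{\sigma^2\lambda}\Big)^{\frac{1-\beta}{3-\beta}}.
\]
\end{lem}

\begin{proof}
If $\delta=0$, no arc is bad and the claim is immediate. Otherwise put $m_*=(\sigma^2\lambda/\delta^2)^{1/(3-\beta)}$. The average over $u$ of $r((u,m))$ is at most $4m\delta$. By Markov's inequality, the fraction $f_m$ of pixels $u$ for which $(u,m)$ is bad satisfies
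\[
f_m\le\min\{1,\ 4(m/m_*)^{(3-\beta)/2}\}.
\]
Every member of $\mathcal P(u)$ other than $(u,M)$ itself is half of a bad arc. The arc $(u,M)$ has $M/m$ dyadic subarcs of length $m$, and the starting pixel of each is uniform when $u$ is uniform. The left-hand side is therefore at most
\[
M^{\beta-1}+2\sum_{m=2,4,8,\dots}m^{\beta-1}f_m .
\]
The bounds on the summands increase geometrically below $m_*$ and decrease geometrically above it. Their sum is at most $Cm_*^{\beta-1}$.
\end{proof}

\begin{proof}[Proofs of Theorem~\ref{thm:upper} and Theorem~\ref{thm:poly}]
The string is independent of the even frames, including $y_0$. We condition on it until the last step.

\emph{Reduction to single pixels.} Define
\[
\ell_k(v)=-\E\log\sum_pw_p(z^k(v))\,
e^{-\eta[(y_0(v)-s_p)^2-(y_0(v)-x_0(v))^2]} .
\]
The prior in Step 3 is independent of $y_0$ and gives weight at least $1/d$ to each of its product components. Apply the first inequality of Lemma~\ref{lem:post} conditionally on this prior, and use Jensen's inequality for the posterior mean. The conditional risk $\R_s$ then satisfies
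\begin{equation}\label{eq:reduce}
\R_s\le\frac{8\sigma^2}{d}\Big(\lambda+\sum_v\ell_k(v)\Big)
\qquad\text{for every }0\le k\le N/2 .
\end{equation}
Since $s$ contains $\mathbb G$, the second inequality of Lemma~\ref{lem:post} gives $\ell_0(v)\le\eta d^{-4}+\log Q\le C\lambda$. So $\R_s\le C\sigma^2\lambda$ always. This proves the claimed bounds when $L=1$ or $\kappa\delta>\sigma$. In the remaining case put
\[
H=\big\lfloor\min\{L/2,\ (\sigma/(\kappa\delta))^{2/3}\}\big\rfloor\ge1,
\]
where the second term is infinite if $\delta=0$.

\emph{One step along a cycle.} Put $\Lambda=6\lambda$. The last term in~\eqref{eq:filter} ensures that
\[
\Psi_p(z):=-\log w_p(z)\in[0,\Lambda]\qquad\text{for all }p,z.
\]
Let $F_k(p,v)=\E\Psi_p(z^k(v))$. Drop the last term in~\eqref{eq:filter}, take logarithms and expectations, and use $-\log(1-1/d)\le2/d$. For all $p$ and $v$ this gives
\begin{equation}\label{eq:onestep}
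\ell_k(v)\le\eta(x_0(v)-s_p)^2+F_k(p,v)-\E\Psi_{p-1}\big(y_0(v),z^k(v)\big)+\frac2d .
\end{equation}

Let $k<H$. The sequences $(y_0(v),z^k(v))$ and $z^{k+1}(S^{-1}v)$ each have $k+1$ independent entries. Their means are $x_{2t}(v)$ and $x_{2t+2}(T^{-2}v)$ for $0\le t\le k$. Since $2k+2\le L$, corresponding means differ by at most
\[
\gamma(v)=r(T^{-2}v)+r(T^{-1}v).
\]
Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. By (C), the laws of the two sequences are within $\kappa\sqrt H\gamma(v)/\sigma$ in total variation. As $\Psi_{p-1}$ takes values in $[0,\Lambda]$,
\[
\E\Psi_{p-1}\big(y_0(v),z^k(v)\big)\ge F_{k+1}(p-1,S^{-1}v)-\Lambda\kappa\sqrt H\gamma(v)/\sigma .
\]

Insert this into~\eqref{eq:onestep} and average over $0\le k<H$. Write $\bar\ell$ and $\bar F$ for the averages of $\ell_k$ and $F_k$. The average of $F_{k+1}$ is at least $\bar F-\Lambda/H$, and $2/d\le\Lambda/H$. Hence
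\begin{equation}\label{eq:telescope}
\bar\ell(v)\le\eta(x_0(v)-s_p)^2+\bar F(p,v)-\bar F(p-1,S^{-1}v)+\Lambda\omega(v),
\end{equation}
where $\omega(v)=2/H+\kappa\sqrt H\gamma(v)/\sigma$.

\emph{Summation over arcs.} Let $I=(u,m)$, and let $p_0$ attain $e(I)$. Sum~\eqref{eq:telescope} over $(p,v)=(p_0+i,S^iu)$ for $0\le i<m$. The terms in $\bar F$ telescope to at most $\Lambda$, so
\[
\sum_{i<m}\bar\ell(S^iu)\le\eta\,e(I)+\Lambda+\Lambda\sum_{i<m}\omega(S^iu).
\]
Now sum over all arcs of all the partitions $\mathcal P(u)$, $u\in[d]$. Every pixel is counted exactly $M$ times, and $\gamma$ has average $2\delta$. Therefore
\[
\frac1d\sum_v\bar\ell(v)\le\frac1{dM}\sum_u\sum_{I\in\mathcal P(u)}\big(\eta\,e(I)+\Lambda\big)
+2\Lambda\Big(\frac1H+\frac{\kappa\delta\sqrt H}{\sigma}\Big).
\]
By the choice of $H$, the last parenthesis is at most $C(L^{-1}+(\kappa\delta/\sigma)^{2/3})$.

Finally, average~\eqref{eq:reduce} over $k<H$ and take the expectation over the string. By~\eqref{eq:goodarc} and Lemma~\ref{lem:partition}, the risk is at most
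\[
C\sigma^2\lambda\left[\frac1d+L^{\beta-1}
+\Big(\frac\delta\sigma\Big)^{\frac{2(1-\beta)}{3-\beta}}
+\Big(\frac{\kappa\delta}\sigma\Big)^{2/3}\right].
\]
Recall that $L\le d$ and $\delta\le\kappa\delta\le\sigma$. The case $\beta=0$ gives Theorem~\ref{thm:upper}, and the case $\beta=1/2$, $\kappa=1$ gives Theorem~\ref{thm:poly}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:string}}\label{app:string}

\begin{proof}
Write $z$ for the observed array of odd frames and $\theta$ for its mean. Subscripts denote restrictions to sets of entries.

Let $I=(u,m)$. For $0\le j<m$, put $v_j=T^{-2j-1}u$, and let $W_j$ be the window of length $m$ that starts at $(j,v_j)$. Its $i$th clean entry is $x_{2(j+i)+1}(v_j)$, where $2(j+i)+1\le4m-3\le L$. Repeated use of the definition of $r$ gives
\[
\big|x_{2(j+i)+1}(v_j)-x_0(T^{2i}u)\big|\le\sum_{n=-2j-1}^{2i-1}r(T^nu)\le r(I).
\]
Thus the $m$ distinct windows $W_j$ satisfy
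\begin{equation}\label{eq:copies}
\|\theta_{W_j}-x_I\|^2\le m\,r(I)^2 .
\end{equation}

\emph{Posterior version.} Let $q$ be the minimum of $m$ and the period of $u$ under $S$. The pixels $v_0,\dots,v_{q-1}$ are distinct, and $x_I(i)=x_I(i\bmod q)$ for $i<m$. Rounding $x_I$ to $\mathbb G$ therefore defines a patch $\xi^*$ on the set of entries $E=W_0\cup\dots\cup W_{q-1}$. By~\eqref{eq:copies} and $md^{-4}\le\sigma^2$,
\[
\|\xi^*-\theta_E\|^2\le2q\big(m\,r(I)^2+\sigma^2\big).
\]

Let $\nu$ be the prior of Step 1. Appending $\xi^*$ to a sequence of patches is an injective operation. It multiplies the probability of the sequence by $d^{-7q}$ and changes no entry outside $E$. Hence, for every configuration $\xi'$ on $E^c$,
\begin{equation}\label{eq:insert}
\nu(\xi_E=\xi^*,\ \xi_{E^c}=\xi')\ge d^{-7q}\,\nu(\xi_{E^c}=\xi').
\end{equation}

Condition on $z_{E^c}$. Let $\nu_E$ be the marginal on $E$ of the probability measure proportional to $e^{-\eta\|z_{E^c}-\xi_{E^c}\|^2}\nu(d\xi)$. This measure does not depend on $z_E$, and~\eqref{eq:insert} implies $\nu_E\{\xi^*\}\ge d^{-7q}$. Given all of $z$, the law of $\widehat\xi_E$ is $(\nu_E)^{z_E}$. Lemma~\ref{lem:post} yields
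\[
\E\|\widehat\xi_E-\theta_E\|^2\le2\|\xi^*-\theta_E\|^2+56\,q\sigma^2\lambda .
\]
Each $\widehat\xi_{W_j}$ is a substring of $s$. By~\eqref{eq:copies},
\[
e(I)\le\frac1q\sum_{j<q}\|\widehat\xi_{W_j}-x_I\|^2
\le\frac2q\|\widehat\xi_E-\theta_E\|^2+2m\,r(I)^2 .
\]
Taking expectations proves the claim for $\beta=0$.

\emph{Nearest-neighbor version.} Put $k=\lceil\sqrt m\rceil\le m$ and $\varepsilon=z-\theta$. All windows below have length $m$, and there are at most $d^2$ of them. Write $D_W=\|\theta_W-\theta_{W_0}\|$. Let $U\ge0$ be the smallest number such that
\begin{align}
\big|\|z_W-z_{W_0}\|^2-2\sigma^2m-D_W^2\big|&\le\tfrac12D_W^2+U
&&\text{for all }W\ne W_0,\label{eq:dist}\\
\Big\|\frac1k\sum_{W\in\mathcal W}\varepsilon_W\Big\|^2&\le U
&&\text{for all sets $\mathcal W$ of $k$ windows.}\label{eq:avg}
\end{align}
We claim that $\E U\le C\sigma^2\lambda\sqrt m$. By~\cite[Lemma 1]{lm}, if $g\sim\mathcal N(0,\Sigma)$, then with probability at least $1-2e^{-t}$,
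\begin{equation}\label{eq:lm}
\big|\|g\|^2-\tr\Sigma\big|\le2\sqrt{t\|\Sigma\|_{\rm op}\tr\Sigma}+2t\|\Sigma\|_{\rm op}.
\end{equation}

Distinct windows may overlap, but their $i$th entries are distinct for every $i$. The covariance of $\varepsilon_W-\varepsilon_{W_0}$ therefore has trace $2\sigma^2m$, and its norm is at most $4\sigma^2$. The cross term in~\eqref{eq:dist} is centered Gaussian with variance at most $16\sigma^2D_W^2$. Its absolute value is thus at most $D_W^2/2+16\sigma^2t$ with probability at least $1-2e^{-t}$. The average in~\eqref{eq:avg} has covariance of trace $\sigma^2m/k$ and norm at most $\sigma^2$.

Apply~\eqref{eq:lm}, with union bounds over at most $d^2$ windows and at most $d^{2k}$ sets. We obtain
\[
\mathbb P\big(U>C\sigma^2\sqrt m\,(\lambda+t)\big)\le Ce^{-t}\qquad(t\ge0),
\]
which proves the claim.

By~\eqref{eq:copies}, the windows $W_1,\dots,W_{k-1}$ have $D_W^2\le4m\,r(I)^2$. By~\eqref{eq:dist}, each of the $k-1$ observed nearest neighbors of $W_0$ then has $D_W^2\le12m\,r(I)^2+4U$. Together with~\eqref{eq:copies} and~\eqref{eq:avg}, this shows that the average formed from $W_0$ is within squared distance $C(m\,r(I)^2+U)$ of $x_I$. Clipping does not increase this distance. Taking expectations proves the claim for $\beta=1/2$.
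\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{lem}\label{lem:swap}
Let the noise be Gaussian. Suppose that a movie has at least $d/8$ disjoint pairs of pixels whose two traces are within Euclidean distance $\sigma$ and differ by $\Delta$ in frame $0$. Consider the movies obtained by exchanging the two traces in any subset of these pairs. Every estimator has risk at least $c\Delta^2$ on one of them.
\end{lem}

\begin{proof}
These movies are indexed by a hypercube. One exchange changes the clean data by squared norm at most $2\sigma^2$. Neighboring laws therefore have Kullback--Leibler divergence at most $1$, and total variation distance at most $1/\sqrt2$. By Assouad's lemma~\cite[Theorem 2.12]{tsybakov}, every decoder of the orientations errs on a constant fraction of the pairs in expectation, at some vertex. Given an estimate of $x_0$, decode each pair by the closer orientation. Each wrongly decoded pair contributes at least $\Delta^2/2$ to the squared error.
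\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $b=\lfloor\frac14\log_2d\rfloor\ge1$ and
\[
n_1=\Big\lceil\frac{N+1}b\Big\rceil,\quad
n_2=\Big\lceil\Big(\frac\sigma{b\delta}\Big)^{2/3}\Big\rceil,\quad
n=\min\{n_1,n_2\},\quad m=bn,\quad
a=\frac12\min\Big\{1,\frac\sigma{\sqrt n}\Big\},
\]
with $n_2=\infty$ if $\delta=0$. Let $h_t=1$ for all $t$ if $n=n_1$, and let $h_t=(1-t/m)_+$ otherwise.

A block of pixels is indexed by the pairs $(\omega,i)$ with $\omega=(\omega_0,\dots,\omega_{b-1})\in\{\pm1\}^b$ and $i\in\{0,\dots,m-1\}$. Its size is $2^bm\le d^{1/4}(\sqrt d+1+b)\le d$. Disjoint copies of the block can therefore cover at least half of the pixels. Keep the other pixels constant, and on each copy set
\[
x_t(\omega,i)=\tfrac12+a\,h_t\,\omega_{\lfloor((i+t)\bmod m)/n\rfloor}.
\]
Use the permutation $T(\omega,i)=(\omega,i+1\bmod m)$. If $n=n_1$, the residual is zero. Otherwise $n=n_2$, and the residual is at most $a/m\le\sigma/(bn^{3/2})\le\delta$.

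Pair $(\omega,i)$ with the pixel obtained by flipping $\omega_{\lfloor i/n\rfloor}$. The two traces differ by $2a$ in frame $0$. Either $N<m$ or $h_t=0$ for $t\ge m$, so they differ in at most $n$ frames. Their squared distance is thus at most $4a^2n\le\sigma^2$. Exchanging traces only relabels pixels, so it preserves $\delta_N$. Lemma~\ref{lem:swap} gives the lower bound $c\min\{1,\sigma^2/n\}$. The theorem follows from
\[
\frac1n\ge\frac12\min\left\{1,\ \max\Big\{\frac b{N+1},\Big(\frac{b\delta}\sigma\Big)^{2/3}\Big\}\right\}.\qedhere
\]
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:structure} and Theorem~\ref{thm:linear}}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
For $x\in[0,1]^d$ and any permutation $T$,
\[
(Ax)(u)-x(Tu)=\sum_{v\ne Tu}A_{uv}x(v)-(1-A_{u,Tu})x(Tu).
\]
This is a difference of two numbers in $[0,1-A_{u,Tu}]$, which proves the first inequality. For the second, we show that most singular values of $A$ are close to one and then extract a permutation.

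\emph{Singular values.} Every power of $A$ is substochastic, so $\|A^t\|_F^2\le d$ and $\tr\Gamma\le d(N+1)\le d^3$. The eigenvalues of $\Gamma$ thus satisfy $d^3\ge g_1\ge\dots\ge g_d\ge1$. Put $\vartheta=\tr\Gamma^{-1}$, and let $n\le2\vartheta$ be the number of $g_i$ below $2$. Let $a_1\ge\dots\ge a_d$ and $b_1\ge\dots\ge b_d$ be the squared singular values of $A$ and of $B=\Gamma^{1/2}A\Gamma^{-1/2}$.

Since $A^\top\Gamma A\succeq\Gamma-I$, we have $B^\top B\succeq I-\Gamma^{-1}$. Therefore
\[
\prod_{i\le d-n}b_i\ge\prod_{i\le d-n}(1-g_i^{-1})\ge e^{-2\vartheta}.
\]
The product of the $d-n$ largest singular values is the operator norm of an exterior power, so it is submultiplicative. Hence
\[
\prod_{i\le d-n}b_i\le\frac{g_1\cdots g_{d-n}}{g_{n+1}\cdots g_d}\prod_{i\le d-n}a_i
=\frac{g_1\cdots g_n}{g_{d-n+1}\cdots g_d}\prod_{i\le d-n}a_i
\le d^{3n}\prod_{i\le d-n}a_i .
\]
It follows that $\sum_{i\le d-n}\log a_i\ge-2\vartheta-3n\log d$.

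Put $D=n+2\vartheta+3n\log d\le C\vartheta\log d$ and $\psi(a)=a-1-\log a\ge0$. From $\|A\|_F^2\ge\sum_{i\le d-n}a_i$ we obtain
\begin{equation}\label{eq:sv}
\big(d-\|A\|_F^2\big)+\sum_{i\le d-n}\psi(a_i)\le D .
\end{equation}
Both terms on the left are nonnegative. In particular, at most $n+D/\psi(1/2)\le7D$ of the $a_i$ are below $1/2$.

\emph{The permutation.} Let $f(u)$ index a largest entry of row $u$. Since $\sum_vA_{uv}^2\le A_{u,f(u)}$, inequality~\eqref{eq:sv} gives $\sum_u(1-A_{u,f(u)})\le D$. Call row $u$ \emph{sharp} if $A_{u,f(u)}\ge3/4$. At most $4D$ rows are not sharp.

Choose a maximal family of disjoint pairs $\{u,u'\}$ of sharp rows with $f(u)=f(u')$, and let $J$ be its size. A sharp row is within squared distance $1/8$ of the basis vector $\mathbf e_{f(u)}$. Each of the $J$ orthonormal vectors $\xi=(\mathbf e_u-\mathbf e_{u'})/\sqrt2$ therefore satisfies $\|A^\top\xi\|^2\le1/4$. By Ky Fan's minimum principle, the $J$ smallest $a_i$ sum to at most $J/4$. At least $J/2$ of them are then below $1/2$, so $J\le14D$.

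By maximality, $f$ is injective on the unpaired sharp rows. Extend it from those rows to a permutation $T$. Then $T$ differs from $f$ on at most $4D+2J\le32D$ rows, and $\sum_u(1-A_{u,Tu})\le33D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
(i) Write $R=R_{\rm or}(A)$. The estimator takes values in $[0,1]^d$, so we may assume $R\le1$. By the Cauchy--Schwarz inequality, $R\ge\sigma^2d/\tr\Gamma\ge\sigma^2/(N+1)$. By Proposition~\ref{prop:structure}, $\sigma^2\delta_N\le CR\log d$. Theorem~\ref{thm:upper} with $L=N$ now gives
\[
\R(\widehat x_0)\le C\log d\,\big(R+(R\log d)^{2/3}\big)\le C(\log d)^{5/3}R^{2/3}.
\]

(ii) Put $\alpha=R/(8\sigma^2)$ and $k=\lceil2R^{-1/3}\rceil$. Since $R\le1$, we have $k+1\le4R^{-1/3}$. The assumptions on $R$ give
\[
(k+1)\alpha\le\frac{R^{2/3}}{2\sigma^2}\le\frac12,\qquad
2(k+1)\le\frac1\alpha\le N\le d,\qquad
\frac1{k^3\alpha}\le\sigma^2 .
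\]
Cover at least half of the pixels by disjoint blocks, each consisting of two star graphs with $k$ leaves. Leave the other pixels isolated. Let $\mathcal L$ be the Laplacian of this forest, and put $A=I-\alpha\mathcal L$. Then $A$ is symmetric and stochastic, with eigenvalues in $[0,1]$.

For $q\in[0,1]$, the sum $g=\sum_{t=0}^Nq^t$ satisfies $(1-q)g+g/(N+1)\ge1-q^{N+1}+q^N\ge1$. Hence $1/g\le1-q+1/(N+1)$. Apply this to the squared eigenvalues of $A$. Since $\tr\mathcal L\le2d$,
\[
R_{\rm or}(A)\le\sigma^2\Big(\frac{2\alpha\tr\mathcal L}d+\frac1{N+1}\Big)\le\frac R2+\frac R8\le R.
\]

The vector equal to $1$ at the center of a star and $-1/k$ at its leaves is an eigenvector of $\mathcal L$ with eigenvalue $k+1$. Define $x_0$ by starting from the constant image $1/2$, adding half of this vector on the first star of each block, and subtracting half of it on the second. Pair the leaves of the first star with those of the second. This gives at least $d/8$ pairs.

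In frame $t$, paired leaves differ by $k^{-1}(1-(k+1)\alpha)^t$. The squared distance between their traces is therefore at most $1/(k^3\alpha)\le\sigma^2$. Exchanging traces conjugates $A$ by a permutation matrix, which preserves symmetry, stochasticity and $R_{\rm or}$. Lemma~\ref{lem:swap} gives risk at least $c/k^2\ge cR^{2/3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
We may assume $\epsilon<1/2$. Suppose that an estimator satisfies (a) or (b). We construct a test that contradicts Assumption~\ref{as:pc} with $\zeta=\epsilon/2$. Throughout, $m$ is large.

\emph{Gaussian rows.} Put $\mu=1/\log m$, and let $\varphi_\mu$ be the density of $\mathcal N(\mu,1)$. Replace each entry $1$ by a draw from $\varphi_\mu$. Replace each entry $0$ by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$. The latter can be sampled, with exponentially small failure probability, by $m$ rounds of rejection from $\varphi_0$.

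The function $2\varphi_0-\varphi_\mu$ is negative only beyond $\mu^{-1}\log2$, so its negative part has mass at most $e^{-c\log^2m}$. A fair bit is therefore mapped to within $Ce^{-c\log^2m}$ of $\mathcal N(0,1)$ in total variation. Up to total variation $o(1)$, the whole matrix now has independent Gaussian entries of variance one, with mean $\mu$ on the planted submatrix and mean $0$ elsewhere. We analyze this ideal law.

Add and subtract an independent standard Gaussian matrix, and divide by $\sqrt2$. This gives two copies that are independent given the planted sets. Multiply every row of both copies, viewed as a column vector, by the same orthogonal matrix $O$. Here $O$ is the Sylvester--Hadamard matrix divided by $\sqrt m$, with independent random column signs. Call the results $Y$ and $Y'$. Under $H_1$, the planted rows have mean
\[
\theta^0=\frac{\mu}{\sqrt2}\,O\mathbf 1_{\mathcal C_0},\qquad \|\theta^0\|^2=\frac{\mu^2k}2,
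\]
where $\mathcal C_0$ is the planted set of columns. All other rows have mean zero.

\emph{Hiding the planted rows among others.} Draw independent uniform $k$-sets $\mathcal C_g$ for $1\le g\le m^2$, and define $\theta^g$ in the same way. For each $g$, append to every layer of $Y$ one independent row with law $\mathcal N(\theta^g,I)$. Shuffle each layer uniformly and independently, remembering the shuffle. There are now $d=2m^3$ rows. Write $\theta_v$ for the mean of row $v$.

Under $H_1$, the array contains groups $g=0,\dots,m^2$, each with one row in every layer. The joint law of the shuffled array, the positions of the groups and their means is invariant under relabeling the groups. Let $\mathcal E$ be the event that $\|\theta^g\|_\infty\le\sqrt{k/m}$ for every $g$. This event is also invariant under relabeling. By Hoeffding's inequality for the column signs,
\[
\mathbb P(\mathcal E^c)\le2m(m^2+1)e^{-\log^2m}=o(1).
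\]

\emph{The movies.} In case (a), take $N=m-1$ and $h_t=1$. In case (b), take $N=m^2$ and $h_t=(1-t/m)_+$. Index layers and columns by $\mathbb Z_m$. For each $j\in\mathbb Z_m$, form a noisy movie whose pixels are the rows. For row $v$ in layer $i$, set
\[
y_t^{(j)}(v)=\tfrac12+h_tY_v(i+j+t)+\sqrt{1-h_t^2}\,\xi_{t,v,j},
\]
where the $\xi_{t,v,j}$ are fresh standard Gaussians. For fixed $j$, no entry of $Y$ is used twice with a nonzero coefficient. So, given the means, the noise in each movie is independent and standard Gaussian.

Under $H_1$ and on $\mathcal E$, the clean values $\frac12+h_t\theta_v(i+j+t)$ lie in $[0,1]$. Let $T$ move each group member to the member of the same group in the next layer, and fix the other rows. This shows that $\delta_N=0$ in case (a), and that $\delta_N\le m^{-1}\sqrt{k/m}\le m^{-5/4}$ in case (b). In either case, the assumed guarantee bounds the risk on each movie by
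\[
\varrho=O\big((\log m)^Bm^{-1/2-\epsilon}\big).
\]

Run the estimator on all $m$ movies. For row $v$ in layer $i$, let $\widehat\theta_v(i+j)$ be its output at $v$ for movie $j$, minus $1/2$. Under $H_1$,
\[
\E\Big[\mathbf 1_{\mathcal E}\sum_v\|\widehat\theta_v-\theta_v\|^2\Big]\le md\varrho .
\]
By the invariance under relabeling, group $0$ contributes at most $md\varrho/(m^2+1)\le2m^2\varrho$ to this expectation. That group has $m$ rows, so
\[
\E\Big[\mathbf 1_{\mathcal E}\min_{v\text{ planted}}\|\widehat\theta_v-\theta^0\|^2\Big]\le2m\varrho=o(\|\theta^0\|^2).
\]
With probability $1-o(1)$, some planted row therefore satisfies $\|\widehat\theta_v-\theta^0\|\le\|\theta^0\|/2$.

\emph{The test.} Undo the shuffle. Reject $H_0$ if some original row $v$ satisfies
\[
\langle\widehat\theta_v,Y'_v\rangle>\|\widehat\theta_v\|\log m .
\]
The noise in $Y'$ is independent of the estimates. Under $H_0$, the rejection probability is at most $m^3e^{-(\log m)^2/2}=o(1)$. Under $H_1$, condition on everything except the noise in $Y'$, and take a planted row as above. Its statistic $\langle\widehat\theta_v,Y'_v\rangle/\|\widehat\theta_v\|$ is Gaussian with variance one and mean at least $\|\theta^0\|/3$. This mean is at least $cm^{1/4-\zeta/2}/\log m$, which is much larger than $\log m$. Both error probabilities tend to zero, contradicting Assumption~\ref{as:pc}.
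\end{proof}

\end{document}
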